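# Quantile type or modile type: a classification of elicitable location functionals without continuity assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantiles, expectiles and the modiles of Yu, Jiang and Ng (2023) are tail risk measures that shift with the data and minimise an expected loss. Known characterisations of such measures assume continuity, monotonicity or an identification function, and the modile has none of these. We classify them without those assumptions. The functional is considered on smooth compactly supported densities and is bounded on each finite mixture family. The loss is Borel and locally integrable, uniformly over bounded sets of forecasts.

Every such functional minimises $E\{e^{cY}\rho(Y-x)\}$ for some constant $c$ and function $\rho$, and it has one of two types. In the first, $\rho$ can be taken convex and there are infinitely many inequivalent consistent losses. In the second, which contains the modile, there is no identification function and the consistent loss is essentially unique. Under scale equivariance the complete list consists of asymmetric power losses of degree $p>-1$, where degree zero means a 0-1 loss plus a logarithm. In two or more dimensions, orthogonal equivariance forces a radial loss, which is essentially unique unless the functional is the mean.

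## 1. Introduction

The quantile (Koenker and Bassett, 1978) and the expectile (Newey and Powell, 1987) of a random variable $Y$ at level $\tau\in(0,1)$ are the cases $p=1$ and $p=2$ of
$$
\arg\min_{x\in\mathbb R}E\{|\tau-I(Y\le x)|\cdot|Y-x|^p\}.\tag{1.1}
$$
They extend the median and the mean. To extend the mode in the same way, Yu, Jiang and Ng (2023) fixed $h_1,h_2>0$ and defined the *modile* as the minimiser of $E\rho_\tau(Y-x,h_1,h_2)$, where
$$
\rho_\tau(u,h_1,h_2)=\tau I(u>h_2)+(1-\tau)I(u<-h_1).\tag{1.2}
$$
They proposed it as a third tail risk measure and as the $L_0$ member of (1.1).

All three measures are translation equivariant, which in risk management is called cash additivity. All three are also *elicitable*, meaning that they minimise an expected loss (Gneiting, 2011). The proposal therefore raises three questions. What are all the measures with these two properties? Does the modile differ in kind from quantiles and expectiles? Which measure really has degree zero?

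Existing theory does not reach the modile. The characterisations of Weber (2006), Bellini and Bignozzi (2015), Ziegel (2016) and Delbaen et al. (2016) concern monotone risk measures. Steinwart et al. (2014) assume continuity. The standard description of consistent losses (Osband, 1985; Fissler and Ziegel, 2016, 2019) starts from an identification function.

Results on mode-like functionals concern particular cases. The mode is not elicitable (Heinrich, 2014; Heinrich-Mertsching and Fissler, 2022), and the modal interval is not identifiable (Dearborn and Frongillo, 2020). Closest to our work, Brehmer and Gneiting (2021) proved that the modal interval, the case $\tau=1/2$ of (1.2), has essentially one consistent loss.

We answer the three questions under the boundedness and integrability conditions of Section 2. The form of the loss is not assumed, and the functional may be set-valued and may jump. The main finding is that a single disconnected set of minimisers forces the loss to be unique and to have the form $e^{cy}\rho(y-x)$.

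Section 2 states the classification. Section 3 adds scale equivariance and studies heavy tails. Section 4 treats the multivariate case, and Section 5 is a discussion. All theorems are proved in the Appendix.

## 2. The two types and their basic properties

Let $\mathcal F$ be the set of infinitely differentiable probability densities on $\mathbb R$ with compact support, and put $\sigma_bf=f(\cdot-b)$. A *location functional* assigns to each $f\in\mathcal F$ a nonempty set $T(f)\subset\mathbb R$ such that:

(L1) $T(\sigma_bf)=T(f)+b$ for all $b$.

(L2) For any $f_1,\dots,f_m\in\mathcal F$, the union of $T(f)$ over all mixtures $f$ of $f_1,\dots,f_m$ is bounded.

A *score*, or loss, is a real Borel function $S(x,y)$ with
$$
\sup_{|x|\le r}\int_{|y|\le r}|S(x,y)|\,dy<\infty\quad\text{for every }r.\tag{2.1}
$$
Write $S(x,f)=\int S(x,y)f(y)\,dy$. The score is *consistent* for $T$ if $T(f)\subset\arg\min_xS(x,f)$ for all $f\in\mathcal F$. It is *strictly consistent* if these sets are always equal, and then $T$ is elicitable. An *identification function* is a family of locally integrable functions $U(x,\cdot)$ such that $U(x,f)=0$ exactly when $x\in T(f)$.

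We say that $T$ has *quantile type* if every $T(f)$ is an interval, possibly a point. Otherwise it has *modile type*. Here are some elicitable location functionals.

(1) Quantiles and expectiles have quantile type.

(2) So does the Esscher premium $E(Ye^{cY})/E(e^{cY})$, whose score is $e^{cy}(y-x)^2$.

(3) The modile is a location functional. Its expected loss is $\tau$ when the window $[x-h_1,x+h_2]$ lies left of the support, and $1-\tau$ when it lies right of it. Aligning the window with one end of the support gives less than $\min(\tau,1-\tau)$. Hence minimisers exist and (L2) holds.

(4) Further examples come from the scores $\log\{1+(y-x)^2\}$ and $-K(y-x)$, where $K\ge0$ is a nonzero continuous kernel with compact support. These include the Cauchy and Tukey biweight M-functionals.

**Theorem 1.** Let $T$ be an elicitable location functional. There are $c\in\mathbb R$ and a locally integrable function $\rho$ such that
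$$
T(f)=\arg\min_{x\in\mathbb R}E_f\{e^{cY}\rho(Y-x)\},\qquad f\in\mathcal F.\tag{2.2}
$$

(a) If $T$ has quantile type, then $c$ and $\rho$ can be chosen with $\rho$ convex. With $v(u)=-e^{cu}\rho'(u)$, the function $v(y-x)$ is an identification function. Every positive continuous $w$ gives a strictly consistent score $\int_0^xw(t)v(y-t)\,dt$.

(b) If $T$ has modile type, then it has no identification function. Every consistent score satisfies
$$
S(x,y)=\kappa e^{cy}\rho(y-x)+h(y)\tag{2.3}
$$
for every $x$ and almost every $y$, with a constant $\kappa\ge0$ and a locally integrable $h$.

Call $T$ *monotone* if $\min T(f)\le\min T(g)$ whenever $g$ is stochastically larger than $f$.

**Corollary 1.** Let $T$ be a location functional given by (2.2).

(a) It has quantile type if and only if, for some $k\in\mathbb R$, $e^{ku}\rho'(u)$ is a nondecreasing function, with $\rho'$ the distributional derivative. In particular, it has modile type if $\rho(u)=o(|u|)$ as $|u|\to\infty$.

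(b) It is monotone if and only if it has a representation (2.2) with $c=0$ and convex $\rho$.

Thus examples (3) and (4) have modile type. For every $\tau,h_1,h_2$, the loss (1.2) is essentially the only consistent loss for the modile, and no convex loss can replace it. Part (b) gives the shortfall representation of Weber (2006) and Bellini and Bignozzi (2015) on $\mathcal F$, with no continuity condition.

**Remark 1:** The types have opposite merits in backtesting. Quantile type allows a calibration test through an estimating equation, but the ranking of two imperfect forecasts can depend on $w$ (Ehm et al., 2016; Patton, 2020). Modile type has no identifying equation, but all nontrivial consistent scores rank forecasts alike. No elicitable location functional has both advantages.

**Remark 2:** The small class $\mathcal F$ makes the hypotheses weak. Suppose that a score $S$ elicits a functional on a larger class of densities, and that the restriction to $\mathcal F$ is a location functional of modile type. Then (2.3) determines $S$, and hence the functional on the whole class.

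**Remark 3:** Some boundedness condition is needed. The scores $-\cos(x-y)$ and $\int_0^x(2+\cos2t)\sin(t-y)\,dt$ are not related as in (2.3), yet they have the same periodic sets of minimisers.

## 3. Scale equivariance and heavy-tailed distributions

A location functional is *scale equivariant* if multiplying $Y$ by $a>0$ multiplies $T$ by $a$. The modile with fixed $h_1,h_2$ lacks this property. The next result lists all the elicitable location functionals that have it.

**Theorem 2.** The scale equivariant elicitable location functionals are exactly the functionals $\arg\min_xE\rho(Y-x)$ with $\rho$ in the following list:
$$
\rho(u)=
\begin{cases}
|\tau-I(u\le0)|\,|u|^p, & p>0,\quad 0<\tau<1,\\[2pt]
\log|u|+\kappa I(u>0), & p=0,\quad \kappa\in\mathbb R,\\[2pt]
-\{AI(u>0)+BI(u<0)\}|u|^p, & -1<p<0,\quad \max(A,B)=1.
\end{cases}\tag{3.1}
$$
Different parameters give different functionals. They have quantile type when $p\ge1$ and modile type when $p<1$.

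The value $\rho(0)$ is immaterial, and one of $A,B$ may be negative. For $p\ge1$ these are the $L_p$-quantiles of Chen (1996). As $p\downarrow-1$, we have $(p+1)E\rho(Y-x)\to-(A+B)f(x)$. So the mode of a density belongs at the excluded endpoint $p=-1$, rather than at $p=0$.

The member of degree zero is an average of modile losses over all window widths:
$$
\log|u|+\kappa I(u>0)=\int_0^\infty\{2\rho_{1/2}(u,h,e^{-\kappa}h)-I(h<1)\}\frac{dh}{h}.
$$
Its symmetric case appears in the zero-order statistics of Gonzalez, Paredes and Arce (2006). We define the *scale-free modile* $\lambda_\tau$ as any minimiser of
$$
E\log|Y-x|+\kappa_\tau P(Y>x),\qquad \kappa_\tau=-\pi\cot(\pi\tau).\tag{3.2}
$$
The formula for $\kappa_\tau$ calibrates the level at the Cauchy law. Write $q_\tau$ for the lower $\tau$-quantile.

**Theorem 3.** Let $Y$ have a bounded density, with $E\log(1+|Y|)<\infty$. Then $\lambda_\tau$ exists for every $\tau\in(0,1)$, and $\lambda_\tau=q_\tau$ for Cauchy laws. If $P(Y>y)$ is regularly varying with index $-\alpha<0$, then every choice of minimisers satisfies
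$$
\lambda_\tau/q_\tau\to\alpha^{1/\alpha}\qquad\text{as }\tau\to1.\tag{3.3}
$$

With this calibration, the scale-free modile asks for more capital than Value-at-Risk at high levels whenever $\alpha>1$. If also $E|Y|<\infty$, the ratio of the expectile to $q_\tau$ tends to $(\alpha-1)^{-1/\alpha}$ (Bellini et al., 2014). So $\lambda_\tau$ eventually exceeds the expectile as well when $\alpha(\alpha-1)>1$.

**Remark 4:** A fixed window does not allow such a comparison. For the Pareto tail $\bar F(y)=\min(1,y_+^{-\alpha})$, the expected loss (1.2) is
$$
1-\tau+\tau\bar F(x+h_2)-(1-\tau)\bar F(x-h_1).
$$
If $(1-\tau)/\tau<(1+h_1+h_2)^{-\alpha}$, this exceeds its limit $1-\tau$ at every $x$. The modile then does not exist, so the high-level Pareto formula in Section 3 of Yu, Jiang and Ng (2023) does not describe a minimiser.

## 4. The multivariate case

Yu, Jiang and Ng (2023) also suggest multivariate modiles. The definitions of location functional and score carry over to $\mathbb R^d$ unchanged. Call $T$ *orthogonally equivariant* if $T(f\circ Q^{-1})=QT(f)$ for every orthogonal matrix $Q$.

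**Theorem 4.** Let $d\ge2$, and let $T$ be an orthogonally equivariant elicitable location functional on $\mathbb R^d$. Then $T(f)=\arg\min_xE_f\rho(Y-x)$ for a locally integrable radial function $\rho$. Unless $T$ is the mean, every consistent score satisfies (2.3) with $c=0$.

The theorem covers the multivariate modile with loss $I(\|y-x\|>h)$. It also covers the spatial median, so in higher dimensions uniqueness does not require a jump.

## 5. Discussion

The modile belongs to a second kind of elicitable location functional, and there is no third kind. Functionals of this kind have an essentially unique loss, but they are neither identifiable nor monotone.

Our results say nothing about laws with atoms, where the values of a score on null sets matter. We have also not studied estimation of the members of (3.1) with $p\le0$. Their losses are unbounded below, so their sample versions need smoothing. The multivariate classification under translations alone remains open.

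## Appendix A. Proof of main results

Let $\mathcal D$ be the space of smooth compactly supported functions, and $\mathcal D_+$ the set of its nonzero nonnegative members. Extend $T$ to $\mathcal D_+$ by normalisation. Below, "distribution" means Schwartz distribution. Throughout, $T$ is an elicitable location functional, and the two lemmas hold in every dimension $d\ge1$.

Besides the Schauder–Tychonoff fixed point theorem, we use two published results.

*Transversality* (Guillemin and Pollack, 1974). If $(t,x)\mapsto\Phi(t,x)\in\mathbb R^m$ is a smooth submersion, then for almost every $t$ the derivative $D_x\Phi(t,x)$ has rank $m$ at every zero of $\Phi(t,\cdot)$.

*Singular points* (Anderson and Klee, 1952; Alberti, Ambrosio and Cannarsa, 1992). For a finite concave function on an open convex subset of $\mathbb R^{N+1}$, the points where the superdifferential has dimension at least two form a set of zero $N$-dimensional Hausdorff measure.

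Call a score *smooth* if $S(\cdot,f)$ is infinitely differentiable for each $f\in\mathcal D$ and $f\mapsto\nabla_xS(x,f)$ is a vector of distributions. The first lemma is group averaging in the manner of the Hunt–Stein theorem.

**Lemma 1.** Let $S$ be a (strictly) consistent score, and let $\phi\ge0$ be nonzero, continuous and compactly supported. Then
$$
S_\phi(x,y)=\int S(x+b,y+b)\phi(b)\,db
$$
is a (strictly) consistent score. It is smooth if $\phi\in\mathcal D$.

**Proof.** Set $S_\phi=0$ where the integral does not converge absolutely. Fubini's theorem gives (2.1) and $S_\phi(x,f)=\int S(x+b,\sigma_bf)\phi(b)\,db$. By (L1), each $S(x+b,\sigma_bf)$ is (strictly) consistent, and so is their integral. Smoothness follows by differentiating
$$
S_\phi(x,f)=\iint S(t,y)f(y-t+x)\phi(t-x)\,dy\,dt.\qquad\square
$$

Fix a smooth strictly consistent score $S^0$ obtained in this way. Its existence has three consequences.

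(P1) Each $T(f)$ is compact. Suppose that $f_n\to f$ within the positive cone generated by finitely many members of $\mathcal D_+$, and that $x_n\in T(f_n)$. Then $(x_n)$ is bounded by (L2), and its limit points lie in $T(f)$.

(P2) If $T(f)\cap T(g)\ne\emptyset$, then $T(f+g)=T(f)\cap T(g)$.

(P3) Let $d=1$ and $f_\lambda=(1-\lambda)f_0+\lambda f_1$. Suppose that $T(f_0)$ and $T(f_1)$ lie on opposite sides of $z$, and that $z\notin T(f_\lambda)$ for all $\lambda\in[0,1]$. Then $T(f_\lambda)$ meets both sides of $z$ for some $\lambda\in(0,1)$. Indeed, the sets of $\lambda$ for which it meets each side are nonempty, closed by (P1), and cover $[0,1]$.

The second lemma is a form of Osband's principle. Here equivariance replaces the usual assumption of an identification function.

**Lemma 2.** Let $W$ be the space of distributions $u$ with $\langle u,f\rangle=0$ whenever $0\in T(f)$. Its dimension $m$ satisfies $1\le m\le d$. Let $v=(v_1,\dots,v_m)^\top$ be a basis, and put $V(x,f)=\langle v,\sigma_{-x}f\rangle$.

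(i) There is $f_*\in\mathcal D_+$ such that $0\in T(f_*)$ and $D_xV(0,f_*)$ has rank $m$.

(ii) Every smooth consistent score satisfies $\nabla_xS(x,f)=A(x)V(x,f)$ for a smooth matrix function $A$.

**Proof.** For a smooth consistent $S$ and each $x$, the components of $f\mapsto(\nabla_xS)(x,\sigma_xf)$ belong to $W$, by the first-order condition. The function $S^0(\cdot,f)$ is not constant, because $T(f)$ is bounded. Hence $W\ne\{0\}$.

Let $u=(u_1,\dots,u_k)^\top$ be linearly independent elements of $W$, and fix $f\in\mathcal D_+$. By compactness, we can choose $\varphi_1,\dots,\varphi_N\in\mathcal D_+$ so that the vectors $\langle u,\sigma_{-x}\varphi_j\rangle$ span $\mathbb R^k$ for all $x$ in an open neighbourhood $O$ of $T(f)$. Put $f_t=f+\sum_jt_j\varphi_j$. By (P1), $T(f_t)\subset O$ for $t\in(0,\epsilon)^N$ if $\epsilon$ is small.

The map $\Phi(t,x)=\langle u,\sigma_{-x}f_t\rangle$ is a submersion on $(0,\epsilon)^N\times O$, and it vanishes when $x\in T(f_t)$. By transversality, $D_x\Phi$ has rank $k$ at some such point. Thus $k\le d$. Taking $u=v$ and translating gives (i).

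The first sentence of the proof gives the identity in (ii). The matrix $A$ is smooth because, near any $x$, some $m$ vectors $V(x,\varphi_j)$ form a basis of $\mathbb R^m$. $\square$

Until the proof of Theorem 4, let $d=1$. Choose the sign of $v$ so that $V'(0,f_*)>0$, where the prime denotes $\partial_x$. Note that $V(x,\sigma_bf)=V(x-b,f)$. Every smooth consistent score has a *weight* $w$, defined by
$$
\partial_xS(x,f)=w(x)V(x,f).\tag{A.1}
$$
The second-order condition at $x\in T(\sigma_xf_*)$ gives $w(x)\ge0$. The weight of $S_\phi$ is $\int w(\cdot+b)\phi(b)\,db$.

For $c\in\mathbb R$, let $\rho_c$ be a distribution with $\rho_c'=-e^{-cu}v$, and put $R_c(x,f)=\langle\rho_c,\sigma_{-x}(e^{c\,\cdot}f)\rangle$. Then
$$
\partial_xR_c(x,f)=e^{cx}V(x,f).\tag{A.2}
$$
If $\rho_c$ is a function, $R_c(x,f)$ is the expectation in (2.2).

**Proof of Theorem 1.**

*Step 1: quantile type.* Since $0$ is an isolated zero of $V(\cdot,f_*)$, the interval $T(f_*)$ is $\{0\}$. Fix $\eta>0$ with $V(-\eta,f_*)<0<V(\eta,f_*)$.

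Suppose that $z>\max T(f)$ and $V(z,f)\le0$. On the segment from $f$ to $\sigma_{z+\eta}f_*$ we have $V(z,\cdot)<0$, except possibly at $f$. So $z$ is never a minimiser on this segment. By (P3), some set of minimisers is not an interval, which is a contradiction. The same argument applies on the left. Therefore
$$
V(\cdot,f)\text{ is negative left of }T(f),\text{ zero on it, and positive right of it.}\tag{A.3}
$$
In particular, $V(0,f)=0$ implies $V'(0,f)\ge0$.

We now use a separation argument of the kind found in Quah and Strulovici (2012). If $V(0,f)>0>V(0,g)$, apply the last implication to $f/V(0,f)-g/V(0,g)$. This gives
$$
\frac{V'(0,f)}{V(0,f)}\ge\frac{V'(0,g)}{V(0,g)}.
$$
Both sets of ratios are nonempty, so a real number $-c$ separates them. Then $V'(0,f)+cV(0,f)\ge0$ on $\mathcal D_+$. By (A.2), $\rho_c''\ge0$, so $\rho_c$ is a convex function and $v$ is locally bounded. Now (2.2) and all of (a) follow from (A.2) and (A.3).

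*Step 2: representation in modile type.* From now on $T$ has modile type. Choose $f$ and $a<b$ in $T(f)$ with $(a,b)\cap T(f)=\emptyset$, and put $g=V(\cdot,f)$. The function $S^0(\cdot,f)$ rises and then returns to its minimum on $[a,b]$. So $g$ takes both signs in $(a,b)$, and has a zero there. By Lemma 2, an identification function would be a multiple of $V(x,\cdot)$ for each $x$, so it would vanish at that zero. Hence none exists.

We look for an exponential weight, following the idea behind the theorem of Choquet and Deny (1960). Let $\mathcal W$ be the cone of Radon measures $\mu\ge0$ such that
$$
\int_{[a,b]}\chi(t)g(t)\,\mu(s+dt)\ge0\tag{A.4}
$$
for all $s$ and all nonincreasing $\chi\in C^1$, of either sign. This cone is convex and translation invariant. It is vaguely closed because $g(a)=g(b)=0$.

It contains $w(t)\,dt$ for the weight $w$ of every smooth consistent score. Indeed, $\int_a^xw(s+t)g(t)\,dt$ is nonnegative and vanishes at $x=b$, and integration by parts gives (A.4).

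Take $[x_1-\eta,x_1+\eta]\subset(a,b)$ on which $g<0$, and let $\chi$ fall from $1$ to $0$ on $[x_1,x_1+\eta]$. Likewise take $[x_2-\eta,x_2+\eta]\subset(a,b)$ on which $g>0$, and let $\chi$ fall from $0$ to $-1$ on $[x_2-\eta,x_2]$. With $L=b-a$, these two choices in (A.4) give
$$
\mu[t,t+\eta]\le C\mu[t-L,t],\qquad \mu[t-\eta,t]\le C\mu[t,t+L]
$$
for all $t$ and all $\mu\in\mathcal W$. Iterating,
$$
\mu[-r,r]\le C_r\,\mu[0,L].\tag{A.5}
$$

Fix a continuous compactly supported $\zeta\ge I_{[0,L]}$. By (A.5), the set $\{\mu\in\mathcal W:\int\zeta\,d\mu=1\}$ is nonempty, convex and vaguely compact. Translation by $1/n$ followed by normalisation maps it continuously into itself. The Schauder–Tychonoff theorem gives a fixed point $\mu_n$, so that $\mu_n(\cdot+1/n)=e^{c_n/n}\mu_n$ for some $c_n$.

By (A.5), the numbers $e^{\pm c_n}=\int\zeta(t)\,\mu_n(dt\pm1)$ are bounded. Along a subsequence, $c_n\to c$ and $\mu_n\to\mu\neq0$, with $\mu(\cdot+s)=e^{cs}\mu$ for all $s$. Thus $e^{ct}dt\in\mathcal W$.

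By (A.4), the function $G(x)=\int_a^xe^{ct}g(t)\,dt$ vanishes at $b$ and is nonnegative on $[a,b]$. It is not identically zero there. For the weight $w$ of any smooth consistent score, put $\omega(t)=e^{-ct}w(t)$. Then
$$
0=e^{-cs}\int_a^bw(s+t)g(t)\,dt=\int_a^b\omega(s+t)G'(t)\,dt=-\frac{d}{ds}\int_a^b\omega(s+t)G(t)\,dt.
$$
Consequently
$$
\int_a^b\omega(s+t)G(t)\,dt\quad\text{does not depend on }s.\tag{A.6}
$$

For $S^0$ this constant is positive. Apply Lemma 1 to $S^0$, with $\phi$ a suitable multiple of $e^{-ct}G(t)I_{[a,b]}(t)$. We obtain a strictly consistent score $S^1$ with weight $e^{cx}$. By (A.2),
$$
S^1(x,\cdot)-S^1(0,\cdot)=e^{c\,\cdot}\{\rho_c(\cdot-x)-\rho_c\}.\tag{A.7}
$$
Integrate over $x$ against a density in $\mathcal F$. The left side remains locally integrable by (2.1), and the first term on the right becomes smooth. So $\rho=\rho_c$ is locally integrable, and (2.2) holds.

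For (2.3) we may assume $c=0$. Indeed, $f\mapsto T(e^{-c\,\cdot}f)$ is again a location functional of modile type. Its consistent scores are the functions $e^{-cy}S(x,y)$, and the change replaces $v$ by $e^{-cu}v$ and $w$ by $\omega$. Write $R=R_0$.

By (A.6), every weight now has uniformly bounded integrals over unit intervals. Smoothing any consistent score twice therefore gives a bounded weight. In Steps 3 and 4, $S$ is a smooth consistent score with bounded weight $w$, and we show that $w$ is constant. We use the following fact.

(N) No nonzero integrable $q\ge0$ with compact support satisfies $\int q(t)V(t,\varphi)\,dt=0$ for all $\varphi\in\mathcal D$.

Otherwise $\bar f=\int q(t)\sigma_{-t}f\,dt\in\mathcal D_+$ would have $V(\cdot,\bar f)=0$, and so $T(\bar f)=\mathbb R$.

*Step 3: score differences are proportional at some tie.* For finitely many forecasts, a score difference is normal to the boundary between two level sets (Lambert and Shoham, 2009). We need a substitute for that fact.

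By (P2), $k=\sigma_{-\min T(f)}f+\sigma_{-\max T(f)}f$ has $T(k)=\{0\}$. Fix $z\in(a,b)$ and put
$$
f_\lambda=f+\epsilon\{(1-\lambda)\sigma_ak+\lambda\sigma_bk\}.
$$
For small $\epsilon>0$, (P1) and (P2) give
$$
T(f_0)=\{a\},\qquad T(f_1)=\{b\},\qquad z\notin T(f_\lambda)\quad(0\le\lambda\le1).\tag{A.8}
$$
The set $K=\{(\lambda,a',b'):a',b'\in T(f_\lambda),\ a'<z<b'\}$ is compact by (P1), and nonempty by (P3).

Let $\varphi_1,\varphi_2,\ldots\in\mathcal D_+$ have dense span in $\mathcal D$, and let $s_1,s_2,\ldots$ enumerate the rationals. Define consistent scores $S_0=R$ and $S_j(x,\varphi)=S(x+s_j,\sigma_{s_j}\varphi)$.

Fix $N$, and put $f_{\lambda,t}=f_\lambda+\sum_{j\le N}t_j\varphi_j$ for $t\in(0,\epsilon_N)^N$. If $\epsilon_N$ is small, then by (P1) each segment $\lambda\mapsto f_{\lambda,t}$ satisfies the hypotheses of (P3). Let $\Sigma$ be the set of $(\lambda,t)$ for which $T(f_{\lambda,t})$ meets both sides of $z$. It projects onto $(0,\epsilon_N)^N$, so it has positive $N$-dimensional Hausdorff measure.

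The function
$$
H(\lambda,t)=\sum_{j=0}^N\min_xS_j(x,f_{\lambda,t})
$$
is concave. By the result on singular points, its superdifferential has dimension at most one at some point of $\Sigma$, with first coordinate $\lambda_N$. At this point choose $a_N<z<b_N$ in $T(f_{\lambda,t})$.

For $x=a_N$ and $x=b_N$, the gradient of the affine map $(\lambda,t)\mapsto S_j(x,f_{\lambda,t})$ is a supergradient of the $j$th summand. So the superdifferential of $H$ contains a sum of $N+1$ segments, which must be parallel. Writing $\Delta_j=S_j(b_N,\cdot)-S_j(a_N,\cdot)$, we get
$$
\Delta_j(\varphi_i)\Delta_0(\varphi_l)=\Delta_j(\varphi_l)\Delta_0(\varphi_i),\qquad 1\le i,j,l\le N.\tag{A.9}
$$

By (P1), we may take $\epsilon_N$ so small that $(\lambda_N,a_N,b_N)$ is within $1/N$ of $K$. A subsequence converges to some $(\lambda,a',b')\in K$, and there (A.9) holds for all indices. By (N), $R(b',\cdot)-R(a',\cdot)\ne0$. Hence every $S_j(b',\cdot)-S_j(a',\cdot)$ is a multiple of it.

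Translate so that $a'=0$ and $b'=\ell>0$, and use continuity in $s$. We obtain $\tilde f\in\mathcal D_+$ with $0,\ell\in T(\tilde f)$, and a function $\gamma$ such that
$$
\int_0^\ell\{w(s+t)-\gamma(s)\}V(t,\varphi)\,dt=0\qquad(s\in\mathbb R,\ \varphi\in\mathcal D).\tag{A.10}
$$
Choosing one $\varphi$ with $\int_0^\ell V(t,\varphi)\,dt\ne0$ shows that $\gamma$ is smooth. By (N), $\gamma(s)$ lies in the range of $w$, so $\gamma$ is bounded.

*Step 4: the weight is constant.* Put $J=R(\cdot,\tilde f)-\min R(\cdot,\tilde f)$. Then $J\ge0$, and its zero set is bounded and contains $0$ and $\ell$. Taking $\varphi=\sigma_{-r}\tilde f$ in (A.10) gives
$$
\int_0^\ell\{w(s+t)-\gamma(s)\}J'(r+t)\,dt=0.
$$
Apply $\partial_r+\partial_s$ and integrate in $t$. For each $s$, the triple
$$
(A,B,C)=\big(w(s+\ell)-\gamma(s),\ w(s)-\gamma(s),\ \gamma'(s)\big)\tag{A.11}
$$
then satisfies
$$
AJ'(r+\ell)-BJ'(r)=C\{J(r+\ell)-J(r)\}\qquad\text{for all }r.\tag{A.12}
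$$

No nonzero solution of (A.12) has $|A|=|B|$. If $A=B$, then $D=J(\cdot+\ell)-J$ satisfies $AD'=CD$ and $D(0)=0$. So $D=0$ and $J$ is periodic. If $A=-B\ne0$, then $P=J(\cdot+\ell)+J$ satisfies $|P'|\le|C/A|P$ and $P(0)=0$. So $J=0$ by Gronwall's inequality. Both conclusions contradict the boundedness of the zero set.

The linear space of solutions therefore meets the plane $A=B$ only at the origin, and has dimension at most one. If it is trivial, (A.11) shows that $w=\gamma$ is constant.

Otherwise (A.11) equals $\theta(s)(A_0,B_0,C_0)$ with $|A_0|\ne|B_0|$. The function $\theta$ is smooth and bounded, because $w$ and $\gamma$ are. Differentiating the first two coordinates gives
$$
w'(s+\ell)=C_0\theta(s)+A_0\theta'(s),\qquad w'(s)=C_0\theta(s)+B_0\theta'(s).
$$
Taking Fourier transforms of tempered distributions,
$$
\{e^{i\xi\ell}(C_0+iB_0\xi)-(C_0+iA_0\xi)\}\,\hat\theta=0.
$$
For $\xi\ne0$, the two terms in braces have different moduli. Thus $\hat\theta$ is supported at $0$, so $\theta$ is a bounded polynomial and hence constant. Then $w'$ is constant. Since $w$ is bounded, $w$ is constant.

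*Step 5: arbitrary consistent scores.* Let $S$ be consistent, and put $\phi_n=n(\phi*\phi)(n\,\cdot)$ with $\phi\in\mathcal F$. By Step 4, $S_{\phi_n}$ has a constant weight $\kappa_n\ge0$.

Let $\Lambda$ be the set of common Lebesgue points of the functions $S(\cdot,\varphi_j)$. It has full measure. By (2.1), $S_{\phi_n}(x,\varphi_j)\to S(x,\varphi_j)$ for $x\in\Lambda$. Since $R$ is not constant in $x$, it follows that $\kappa_n$ converges to some $\kappa\ge0$, and that $S(x,\cdot)=\kappa R(x,\cdot)+h$ for $x\in\Lambda$.

Now fix any $x$, and put $\Delta=S(x,\cdot)-\kappa R(x,\cdot)-h$. Let $x\in T(f)$. Comparing $x$ with nearby points of $\Lambda$ gives $\Delta(f)\le0$. For $x+t\in\Lambda$, consistency at $\sigma_tf$ gives
$$
\Delta(\sigma_tf)\ge-\kappa\{R(x-t,f)-R(x,f)\}=O(|t|^2).\tag{A.13}
$$
Letting $t\to0$ shows that $\Delta(f)=0$. By Lemma 2, $\Delta=\beta V(x,\cdot)$ for a constant $\beta$. For $f=\sigma_xf_*$, the left side of (A.13) is $-\beta V'(0,f_*)t+O(|t|^2)$. As $t$ can have either sign, $\beta=0$. This proves (2.3). $\square$

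**Proof of Corollary 1.** (a) The score in (2.2) is smooth, so by (A.1) $v$ is a positive multiple of $-e^{cu}\rho'$. In quantile type, Step 1 gives $\rho'=e^{-ku}\psi$ with $\psi$ nondecreasing. Conversely, this form makes $e^{(c-k)x}V(x,f)$ nondecreasing in $x$, so the minimisers form an interval.

In that case $\psi$ takes both signs, because $V$ does. So $\rho$ grows at least linearly at $+\infty$ if $k\le0$, and at $-\infty$ if $k\ge0$. This proves the last assertion.

(b) Suppose that $T$ is monotone and has modile type. Normalise the segment in (A.8), and mix in a small amount of a density that is positive on a neighbourhood of an interval containing its supports. By (P1), the new segment $g_\lambda$ still avoids $z$, with $T(g_0)$ and $T(g_1)$ on opposite sides of $z$.

Its distribution functions differ only on that interval, near which the densities are bounded below. Hence, for close $\lambda,\lambda'$,
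$$
F_\lambda(y-\eta)\le F_{\lambda'}(y)\le F_\lambda(y+\eta),\qquad\eta=C|\lambda-\lambda'|.
$$
Monotonicity and (L1) make $\min T(g_\lambda)$ continuous in $\lambda$. It must then take the value $z$, which is a contradiction. So $T$ has quantile type.

Given $\varphi\in\mathcal D_+$, take a member of $\mathcal D_+$ that is positive on the support of $\varphi$. Add a multiple of a translate of $f_*$ to make $V(0,\cdot)$ vanish, and then add $f_*$. By (A.3) and (P2), the result $f$ has $T(f)=\{0\}$.

For small $\epsilon>0$, $f-\epsilon\varphi'$ is nonnegative and stochastically larger than $f$. So $V(0,f-\epsilon\varphi')\le0$, which says that $\langle v',\varphi\rangle\le0$. Thus $\rho_0$ is convex, and it elicits $T$ by (A.3).

Conversely, if $v$ is nonincreasing, a stochastic increase lowers $V(x,\cdot)$ for every $x$. By (A.3), it does not lower $\min T$. $\square$

**Proof of Theorem 2.** Scale equivariance makes the line $W$ invariant under dilations. The factor by which a dilation multiplies $v$ is continuous and multiplicative. Hence $v(a\,\cdot)=a^{p-1}v$ for some real $p$.

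We may take $c=0$ in (2.2). In quantile type this follows from (A.3). In modile type, the strictly consistent score $e^{acy}\rho(a(y-x))$ has weight proportional to $e^{acx}$, and (2.3) forces $ac=c$ for every $a>0$.

Thus $\rho$ is locally integrable and nonconstant, and $\rho(au)-a^p\rho(u)$ does not depend on $u$. Euler's equation $uv'=(p-1)v$ shows that $v$ is a multiple of $|u|^{p-1}$ on each open half-line. Up to an additive constant, we conclude that
$$
\rho(u)=\{A_+I(u>0)+A_-I(u<0)\}|u|^p\quad(p\ne0),\qquad \rho(u)=A_0\log|u|+\kappa I(u>0)\quad(p=0).
$$
Local integrability requires $p>-1$. It remains to find the signs for which minimisers exist and (L2) holds.

If $p>0$, a negative coefficient makes the expected loss unbounded below. If neither is negative and one is zero, there is a half-line of minimisers. If both are positive, the expected loss tends to infinity in both directions, uniformly on finite mixture families, so (L2) holds.

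If $p=0$, the same three outcomes occur for $A_0<0$, $A_0=0$ and $A_0>0$.

If $-1<p<0$, the expected loss tends to zero at infinity. When $A_+,A_-\ge0$, its infimum zero is either not attained or attained on a half-line. When one coefficient is negative, the expected loss is negative at a point beyond all the supports on the appropriate side. Minimisers then exist and (L2) holds.

Normalising gives (3.1). Each listed loss changes under dilation only by a positive factor and an additive constant, so its functional is scale equivariant. The parameters are determined by $T$, because $\rho'$ is determined up to a positive factor. Corollary 1(a) gives the types. $\square$

**Proof of Theorem 3.** Put $U(x)=E\log|Y-x|$. We have
$$
\big|\log^+|y-x|-\log^+|x|\big|\le\log(1+|y|).
$$
Also, $E\log^-|Y-x|$ is a convolution of two square integrable functions, so it is continuous and vanishes at infinity. By dominated convergence, $U$ is continuous and $U(x)-\log|x|\to0$ as $|x|\to\infty$. Hence $M_\tau=U+\kappa_\tau\bar F$ attains its minimum, where $\bar F(x)=P(Y>x)$.

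For the standard Cauchy law, $U(x)=\frac12\log(1+x^2)$ and $M_\tau'(x)=(x-\kappa_\tau/\pi)/(1+x^2)$. So $\lambda_\tau=-\cot(\pi\tau)=q_\tau$. Equivariance gives the other Cauchy laws.

Now let $\bar F$ be regularly varying, and write $q=q_\tau$. Since $\kappa_\tau\bar F(q)\to1$,
$$
M_\tau(tq)-\log q\to\log t+t^{-\alpha}
$$
locally uniformly in $t>0$. The limit has the unique minimiser $t=\alpha^{1/\alpha}$. It remains to confine $\lambda_\tau/q$ to a compact subset of $(0,\infty)$.

For $t\ge1$ and $\tau$ near $1$, the left side is at least $\log t-1$. By Potter's bound, there is $x_0>0$ such that it is at least $\log t+t^{-\alpha/2}/3-1$ for $x_0/q\le t\le1$. These bounds tend to infinity as $t\to\infty$ and $t\to0$, respectively. Finally, for $x\le x_0$,
$$
M_\tau(x)-\log q\ge\min U+\kappa_\tau\bar F(x_0)-\log q\to\infty.
$$
This proves (3.3). $\square$

**Proof of Theorem 4.** Use the notation of Lemma 2. For a smooth consistent score, the Hessian of $S(\cdot,f_*)$ at $0$ is $A(0)D_xV(0,f_*)$. It is positive semidefinite, and it vanishes exactly when $A(0)=0$.

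After translating $S^0$, we may assume that its matrix $A(0)$ is nonzero. Average $S^0(Qx,Qy)$ over the orthogonal group to get a smooth consistent score $\bar S$. Its Hessian for $f_*$ at $0$ is the average of a continuous, nonzero family of positive semidefinite matrices, so it is nonzero. Therefore $\nabla_x\bar S(0,\cdot)$ is a nonzero equivariant vector of elements of $W$.

The linear relations among its components form a proper invariant subspace of $\mathbb R^d$, so there are none. Hence $m=d$, and we take this vector as $v$.

Convolving $v$ with a radial mollifier gives a smooth equivariant vector field. Such a field is radial and has no curl. So $v$ has no curl, and $v=-\nabla\rho$ for a distribution $\rho$, which we make radial by averaging. Put $R(x,f)=\langle\rho,\sigma_{-x}f\rangle$, so that $V=\nabla_xR$.

Let $S$ be any smooth consistent score. Symmetry of its Hessian gives, for each $x,i,j$, the identity of distributions
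$$
\sum_k(\partial_jA_{ik}-\partial_iA_{jk})(x)\,\partial_k\rho=\{A(x)\nabla^2\rho-\nabla^2\rho\,A(x)^\top\}_{ij}.
$$
The left side is odd and the right side is even, so both vanish. Since the $\partial_k\rho$ are linearly independent,
$$
\partial_jA_{ik}=\partial_iA_{jk},\qquad A(x)\nabla^2\rho\text{ is symmetric}.\tag{A.14}
$$

If $\rho$ is a quadratic polynomial, then $V(x,f)=0$ only at the mean, and $T$ is the mean.

Otherwise some radial mollification $\tilde\rho$ of $\rho$ is not quadratic. Away from the origin its Hessian is $a(\|u\|)I+b(\|u\|)uu^\top$, with $b\not\equiv0$. Also $\Delta\tilde\rho\not\equiv0$, since a radial harmonic function on $\mathbb R^d$ is constant.

Averaging $A(x)\nabla^2\tilde\rho$ over spheres now shows that $A(x)$ is symmetric. Then $A(x)uu^\top$ is symmetric for all $u$ on some sphere, so $A(x)=w(x)I$. Taking $i=k\ne j$ in (A.14) shows that $w$ is constant.

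For $S^0$ the constant is nonzero, and we choose the sign of $\rho$ to make it positive. Then $R$ elicits $T$, and $\rho$ is locally integrable by the argument following (A.7). Every smooth consistent score is a nonnegative multiple of $R$ plus a function of $y$.

Step 5 now applies with $\beta\in\mathbb R^d$. The linear term on the left of (A.13) is $-\beta^\top D_xV(0,f_*)t$, and $D_xV(0,f_*)$ is invertible, so $\beta=0$. $\square$

## References

Alberti, G., Ambrosio, L., Cannarsa, P., 1992. On the singularities of convex functions. *Manuscripta Math.* 76, 421–435.

Anderson, R.D., Klee, V.L., 1952. Convex functions and upper semi-continuous collections. *Duke Math. J.* 19, 349–357.

Bellini, F., Bignozzi, V., 2015. On elicitable risk measures. *Quant. Finance* 15, 725–733.

Bellini, F., Klar, B., Müller, A., Rosazza Gianin, E., 2014. Generalized quantiles as risk measures. *Insurance Math. Econom.* 54, 41–48.

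Brehmer, J.R., Gneiting, T., 2021. Scoring interval forecasts: equal-tailed, shortest, and modal interval. *Bernoulli* 27, 1993–2010.

Chen, Z., 1996. Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. *Statist. Probab. Lett.* 29, 107–115.

Choquet, G., Deny, J., 1960. Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* 250, 799–801.

Dearborn, K., Frongillo, R., 2020. On the indirect elicitability of the mode and modal interval. *Ann. Inst. Statist. Math.* 72, 1095–1108.

Delbaen, F., Bellini, F., Bignozzi, V., Ziegel, J.F., 2016. Risk measures with the CxLS property. *Finance Stoch.* 20, 433–453.

Ehm, W., Gneiting, T., Jordan, A., Krüger, F., 2016. Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *J. R. Stat. Soc. B* 78, 505–562.

Fissler, T., Ziegel, J.F., 2016. Higher order elicitability and Osband's principle. *Ann. Statist.* 44, 1680–1707.

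Fissler, T., Ziegel, J.F., 2019. Order-sensitivity and equivariance of scoring functions. *Electron. J. Stat.* 13, 1166–1211.

Gneiting, T., 2011. Making and evaluating point forecasts. *J. Amer. Statist. Assoc.* 106, 746–762.

Gonzalez, J.G., Paredes, J.L., Arce, G.R., 2006. Zero-order statistics: a mathematical framework for the processing and characterization of very impulsive signals. *IEEE Trans. Signal Process.* 54, 3839–3851.

Guillemin, V., Pollack, A., 1974. *Differential Topology*. Prentice-Hall.

Heinrich, C., 2014. The mode functional is not elicitable. *Biometrika* 101, 245–251.

Heinrich-Mertsching, C., Fissler, T., 2022. Is the mode elicitable relative to unimodal distributions? *Biometrika* 109, 1157–1164.

Koenker, R., Bassett, G., 1978. Regression quantiles. *Econometrica* 46, 33–50.

Lambert, N., Shoham, Y., 2009. Eliciting truthful answers to multiple-choice questions. *Proc. 10th ACM Conference on Electronic Commerce*, 109–118.

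Newey, W.K., Powell, J.L., 1987. Asymmetric least squares estimation and testing. *Econometrica* 55, 819–847.

Osband, K.H., 1985. *Providing Incentives for Better Cost Forecasting*. Ph.D. thesis, University of California, Berkeley.

Patton, A.J., 2020. Comparing possibly misspecified forecasts. *J. Bus. Econom. Statist.* 38, 796–809.

Quah, J.K.-H., Strulovici, B., 2012. Aggregating the single crossing property. *Econometrica* 80, 2333–2348.

Steinwart, I., Pasin, C., Williamson, R., Zhang, S., 2014. Elicitation and identification of properties. *JMLR Workshop Conf. Proc.* 35.

Weber, S., 2006. Distribution-invariant risk measures, information, and dynamic consistency. *Math. Finance* 16, 419–441.

Yu, K., Jiang, R., Ng, C.T., 2023. Modile as a conservative tail risk measurer: the solution of an optimisation problem with 0-1 loss function. arXiv:2306.12117.

Ziegel, J.F., 2016. Coherence and elicitability. *Math. Finance* 26, 901–918.
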